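\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,natbib,amsmath,amssymb,amsthm,geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\eqd}{\overset{d}{=}}

\title{Testing the Exclusion Restriction under Common Volatility:\\ Generic Identification with a Single Instrument and Any Finite Number of Latent Confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Cumulants can test the exclusion restriction of one instrument when the errors are sums of independent non-Gaussian shocks. If a common volatility multiplies the shocks, the fourth-cumulant test can reject a valid instrument while its diagnostic reports strong identification. This note shows that testability generically survives, for any volatility distribution and any unknown finite number of confounders. Suppose the shocks have all moments, one of them has infinitely many algebraically free moments, and the others have exponential moments. Then the non-Gaussian mixing directions are identified, and so is the volatility distribution up to scale. With a non-Gaussian first-stage shock, the direct effect is identified up to the same finite set as under independence. An example shows that non-Gaussianity alone is not enough. For a known number of confounders and enough finite moments, a test controls asymptotic size and, for almost all parameter values, detects violations at the root-$n$ rate outside finitely many masking points.
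\end{abstract}

\section{Introduction}\label{sec:intro}

Take the linear model with a scalar instrument $Z$, regressor $X$ and outcome $Y$,
\begin{equation}\label{eq:model}
X=\pi Z+v,\qquad Y=\beta X+\gamma Z+u,\qquad Z\perp\!\!\!\perp(u,v).
\end{equation}
Covariances say nothing about the exclusion restriction $\gamma=0$. \citet{delbianco2026} shows that fourth-order cumulants do, provided $u$ and $v$ are built from a latent confounder and two idiosyncratic shocks, all mutually independent. The argument reads any excess kurtosis as evidence about these shocks. Kurtosis has another familiar source, however: some units, or some periods, are more volatile than others. A shared volatility leaves the shocks uncorrelated but makes them dependent. This is a central objection of \citet{montiel2022} to identification by higher moments. It applies here, since the statistic then generally has a non-zero limit under a true null.

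This note asks whether the information is lost or only misread. Generically it is only misread. Let all shocks be multiplied by an unobserved positive variable with an unrestricted distribution. If one shock is generic and the others have exponential moments, the data separate the volatility from the shocks (Theorem~\ref{thm:main}). The conclusion holds for every mixing matrix, and against every rival model with finitely many shocks that have all moments. ``Generic'' is an explicit condition on moments. Given the other shocks, it holds for the generalised error distribution at all but countably many shapes, and it holds almost surely after an arbitrarily small random perturbation of any distribution with all moments. Some such condition is needed (Example~\ref{ex:laplace}).

The result connects two literatures. The first allows more shocks than observed variables and assumes independence. It runs from \citet{reiersol1950} through the uniqueness theorems for overcomplete independent component analysis (ICA) \citep{kagan1973,eriksson2004} to triangular systems \citep{lewbel2024} and cumulant methods for several confounders \citep{schkoda2024,tramontano2025}. The second allows dependent shocks, including common volatility, and assumes as many shocks as variables \citep{mesters2024,ribot2025,lanne2026}. There one can invert the mixing matrix and impose zero restrictions on cross moments of the recovered shocks. With a latent confounder there are three shocks and two residuals, so that route is closed. To my knowledge no identification theorem has covered both features. Identification through heteroskedasticity \citep{rigobon2003} does not apply either, since it needs variances that do not move in proportion.

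Effects are linear and homogeneous throughout, and one volatility scales all shocks equally. The form of the theorem resembles the result of \citet{hoyer2009} for additive noise models: once the other ingredients are fixed, an exceptional distribution has only finitely many free parameters. The proof is different. It differentiates the moment equations with respect to one high-order cumulant, using derivations of fields, a standard device in transcendence theory \citep[e.g.][]{ax1971}.

\section{Model and identification}\label{sec:theory}

\begin{assumption}\label{a:model}
Equation \eqref{eq:model} holds with $\pi\neq0$ and, for some $q\ge1$,
\begin{equation}\label{eq:factor}
v=\sigma\Big(\sum_{j=1}^qH_j+e_X\Big),\qquad u=\sigma\Big(\sum_{j=1}^q\lambda_jH_j+e_Y\Big).
\end{equation}
The instrument, the volatility $\sigma>0$ and the centred shocks $H_1,\dots,H_q,e_X,e_Y$ are mutually independent. Only $\sigma$ and $e_Y$ may be degenerate. The $\lambda_j$ are distinct and non-zero.
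\end{assumption}

\begin{assumption}\label{a:ng}
The shocks have moments of all orders, and $e_X$ is not Gaussian.
\end{assumption}

Write $\kappa_k$ for the $k$th cumulant. Single out a shock $S$, and let $\F$ be the countable field generated over $\mathbb Q$ by the moments of the other shocks. Call $S$ \emph{generic} if infinitely many of its cumulants are algebraically independent over $\F$. Thus $S$ fails to be generic exactly when, for some $k_0$, every cumulant of $S$ is a root of a non-zero polynomial with coefficients in $\F(\kappa_1(S),\dots,\kappa_{k_0}(S))$. Using moments instead of cumulants gives the same definition.

\begin{assumption}\label{a:gen}
One of the shocks is generic. The others have moment generating functions that are finite near zero.
\end{assumption}

The generic shock may be any of them, including $e_Y$. No moment of $\sigma$ is assumed to exist. The model of \citet{delbianco2026} has $q=1$ and $\sigma\equiv1$.

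Let $c=\gamma/\pi$. Given $Z=z$, the distribution of $(X,Y)$ is a fixed distribution shifted by $z(\pi,\beta\pi+\gamma)$. This identifies $\pi$, the ratio $\beta_{IV}=\beta+c$, and the distribution of the residuals $v$ and $w=Y-\beta_{IV}X=u-cv$. They satisfy
\begin{equation}\label{eq:mix}
\binom vw=\sigma\left[\binom1{-c}e_X+\sum_{j=1}^q\binom1{\lambda_j-c}H_j+\binom01e_Y\right].
\end{equation}
Exclusion says that the direction of $e_X$ is horizontal.

\subsection*{What common volatility breaks}

Let $q=1$, drop the subscript $j$, and normalise $\E\sigma^2=1$. Let $s_r$ be the fourth cumulant with $4-r$ copies of $v$ and $r$ copies of $w$. \citet{delbianco2026} tests whether $\theta=(s_1s_3-s_2^2)/D$ is zero, and uses $D=s_0s_2-s_1^2$ as a measure of identification strength. Put $\omega=\E\sigma^4$, $A=\kappa_4(H)$, $B=\kappa_4(e_X)$, $h=\Var H$, $a=\Var e_X$, $b=\Var(e_Y)/\lambda^2$ and $\Pi=(h+a)(h+b)$. Write $G[\cdot]$ for expectation under the centred Gaussian distribution with the covariance of $(v,w)$.

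\begin{proposition}\label{prop:fail}
Let Assumption~\ref{a:model} hold with $q=1$, finite fourth moments and $\gamma=0$. Then
\begin{equation}\label{eq:bias}
s_1s_3-s_2^2=(\omega-1)\lambda^4\Big[\omega A\{h(a+b)-2ab\}-(\omega-1)(\Pi-h^2)(\Pi-4h^2)\Big].
\end{equation}
If the shocks are Gaussian and $\omega>1$, then for standardised residuals with correlation $\varrho$,
\[
D=3(\omega-1)^2(1-\varrho^2)>0,\qquad \theta=(4\varrho^2-1)/3 .
\]
\end{proposition}

\begin{proof}
With $G_r=G[v^{4-r}w^r]$ we have $s_r=\omega A\lambda^r+(\omega-1)G_r$ for $r=1,2,3$. Here $G_1=3\lambda h(h+a)$, $G_2=\lambda^2(\Pi+2h^2)$ and $G_3=3\lambda^3h(h+b)$. Substitution gives \eqref{eq:bias}. In the standardised Gaussian case $(s_0,\dots,s_3)=(\omega-1)(3,3\varrho,1+2\varrho^2,3\varrho)$.
\end{proof}

Whenever $D$ and \eqref{eq:bias} are non-zero, a consistent test of $\theta=0$ rejects a valid instrument with probability tending to one. The diagnostic gives no warning: $D$ is positive even with Gaussian shocks, which leave $\gamma$ unidentified. The next example shows that the difficulty goes beyond one statistic.

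\begin{example}\label{ex:laplace}
Let $U_1,U_2$ be independent uniforms on $[-1,1]$, and let $\sigma$ have density $s^2e^{-s}/2$. The vector $(U_1+U_2,U_1-U_2)/2$ is uniform on $\{|x|+|y|\le1\}$. Multiplied by $\sigma$, it has density $\int_{|x|+|y|}^\infty e^{-s}ds/4=e^{-|x|-|y|}/4$, which is that of two independent Laplace variables $(L_1,L_2)$. (Such radial representations are classical; see \citealp{fang1990}.) Hence
\[
(3L_1+L_2,\ L_1-L_2)\eqd\sigma\,(2U_1+U_2,\ U_2).
\]
The left side is \eqref{eq:mix} with constant volatility, $H=3L_1$, $e_X=L_2$, $\lambda=4/3$ and $\gamma=\pi$. The right side is \eqref{eq:mix} with $H=U_2$, $e_X=2U_1$, $\lambda=1$ and $\gamma=0$. Both have $e_Y=0$ and $AB\neq0$, and they have no direction in common.
\end{example}

\subsection*{What survives}

Call $\sigma\xi$, with $\xi=\sum_{j=1}^Ka_jS_j\in\R^d$, a \emph{structure} if $\sigma>0$ and $S_1,\dots,S_K$ are mutually independent, the $S_j$ are non-degenerate with moments of all orders, and the $a_j$ are non-zero and pairwise non-parallel. Its \emph{non-Gaussian directions} are the lines $\R a_j$ for which $S_j$ is not Gaussian.

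\begin{theorem}\label{thm:main}
Let $\sigma\xi$ be a structure with $K\ge2$, in which $S_1$ is generic and $S_2,\dots,S_K$ have moment generating functions finite near zero. Let $\sigma'\xi'$ be any structure, with any number of shocks, such that $\sigma'\xi'\eqd\sigma\xi$. Then $\xi'\eqd C\xi$ and $\sigma'\eqd\sigma/C$ for a constant $C>0$, and the two structures have the same non-Gaussian directions.
\end{theorem}

The moments of $\xi'$ and $\xi$ are proportional order by order. The proof shows that the proportionality factors of even order cannot respond to a change in a high cumulant of $S_1$. This forces their successive ratios to be periodic, and the tail condition then makes them constant.

\begin{proof}
\emph{Step 1: removing the volatility.} For a bounded measurable $\psi$ on the unit sphere and $\operatorname{Re}z\ge0$, let
\[
\Phi_\psi(z)=\E\big[|\xi|^z\psi(\xi/|\xi|);\ \xi\ne0\big],
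\]
and define $\Phi'_\psi$ from $\xi'$. These functions are continuous, and analytic for $\operatorname{Re}z>0$. For imaginary $z$,
\begin{equation}\label{eq:mellin}
\E[\sigma^z]\,\Phi_\psi(z)=\E[\sigma'^z]\,\Phi'_\psi(z).
\end{equation}
Both expectations are non-zero near $z=0$. So $\Phi_\psi\Phi_1'-\Phi'_\psi\Phi_1$ vanishes on a segment of the imaginary axis, and by Schwarz reflection it vanishes identically. Therefore, for real $z>0$ and every continuous $\phi$ that is positively homogeneous of degree $z$,
\begin{equation}\label{eq:tau}
\E\phi(\xi')=\tau_z\,\E\phi(\xi),\qquad \tau_z=\E|\xi'|^z/\E|\xi|^z>0 .
\end{equation}
Rescale $\xi'$ and $\sigma'$ so that $\tau_2=1$, and set $\tau_0=1$.

It suffices to prove that $\tau_z=1$ for all $z>0$. In that case $\Phi_\psi=\Phi'_\psi$ on the whole half-plane, and the values on the imaginary axis give $\xi'\eqd\xi$. Since $\Phi_1$ vanishes on no segment of that axis, \eqref{eq:mellin} gives $\sigma'\eqd\sigma$. Finally, the forms $\sum_j\kappa_k(S_j)(a_j\cdot t)^k$ agree in the two structures. High powers of finitely many non-proportional linear forms are linearly independent, and a variable with only finitely many non-zero cumulants is Gaussian \citep{marcinkiewicz1939}. So the non-Gaussian directions agree.

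\medskip\noindent\emph{Step 2: coordinates and a positivity argument.} Let $N\ge2$ be the number of distinct lines spanned by the vectors $a_j,a'_j$ of the two structures. Choose a linear map to $\R^2$ that sends $a_1$ to $(1,0)$ and the other lines to $\R(\alpha_j,1)$, $j=2,\dots,N$, with distinct $\alpha_j$. Relation \eqref{eq:tau} passes to the images, for which we keep the same symbols. The coordinate $\xi_2$ is then a non-degenerate linear combination of $S_2,\dots,S_K$.

We use formal power series in $(x,y)$, and write $[F]_k$ for the part of $F$ of total degree $k$. Put
\[
M=\sum_{k\ge0}M_k,\qquad M_k=\E(x\xi_1+y\xi_2)^k/k!,
\]
and define $M'$ likewise, so that
\begin{equation}\label{eq:prop}
M'_k=\tau_kM_k\qquad(k\ge0).
\end{equation}
Let $\ell_1=x$ and $\ell_j=\alpha_jx+y$ for $j\ge2$. By independence, $\log M$ and $\log M'$ are \emph{ridge sums}, that is, sums over $j$ of a series in $\ell_j$ alone.

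Fix $R\ge0$ and put $T=(N-1)(R+1)$. We claim:
\begin{itemize}
\item[(P)] Let $k\ge2T$ be even, $0\le r\le R$, $e\in\R$, and let $B_2,\dots,B_N$ be forms of degree $r$. If $eM_k\equiv\sum_{j\ge2}\ell_j^{k-r}B_j$ modulo $x^{2T+1}$, then $e=0$ and every $B_j=0$.
\end{itemize}
An operator $Q(\partial)$, homogeneous of order $k$ and of degree at most $2T$ in $\partial_x$, annihilates the degree-$k$ multiples of $x^{2T+1}$. It maps $M_k$ to $\E Q(\xi)$. The operator $\partial_j=\partial_x-\alpha_j\partial_y$ annihilates $\ell_j$, so $\partial_j^{R+1}$ annihilates $\ell_j^{k-r}B_j$. Applying $\partial_y^{k-2T}\prod_{j\ge2}\partial_j^{2R+2}$ gives
\[
e\ \E\Big[\xi_2^{k-2T}\prod_{j\ge2}(\xi_1-\alpha_j\xi_2)^{2R+2}\Big]=0 .
\]
A generic shock has infinite support, since the moments of a finitely supported variable lie in a finitely generated field. Given the other shocks, only finitely many values of $S_1$ make the product vanish. So the expectation is positive and $e=0$.

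Now suppose $B_j\ne0$. Write $\ell_j^{k-r}B_j=\sum_{i\le i_0}b_ix^i\ell_j^{k-i}$ with $b_{i_0}\neq0$ and $i_0\le r$. Apply $\partial_j^{i_0}\prod_{l\ge2,\,l\ne j}\partial_l^{R+1}$, completed to order $k$ by a power of $\partial_y$. This maps the $j$th term to a non-zero constant and annihilates the others, a contradiction. Thus (P) holds.

\medskip\noindent\emph{Step 3: two cases.} Statement (P) covers even orders only, so odd orders need separate care.

\emph{Case A: for some $j\ge2$, the odd part of $\log M'$ is a series $o(\ell_j)$, possibly zero.} Then $M'$ is even on the line $\ell_j=0$, and by \eqref{eq:prop} so is $M$. Hence the odd cumulants of $\xi_1-\alpha_j\xi_2$ vanish. This variable is $S_1$ plus a linear combination of the other shocks. So the odd cumulants of $S_1$ lie in the field $\F_1$ generated by $\F$ and the coordinates of all the vectors $a_i,a_i'$.

The even part of $M'$ is $\cosh o(\ell_j)$ times the exponential of the even part of $\log M'$. Its logarithm is therefore a ridge sum with even components. In Case A, let $M$ and $M'$ denote the even parts from now on, and put $R=0$. Both \eqref{eq:prop} and (P) remain true.

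\emph{Case B: there is no such $j$.} Choose $R$ so large that, for every $j\ge2$, the odd terms of $\log M'$ of degree at most $R$ do not form a polynomial in $\ell_j$. Define $\F_1$ as in Case A.

In either case let $\nu_k$ be the largest power of $x$ that divides $M_k$, with $\nu_k=\infty$ if $M_k=0$. For even $k$ we have $\nu_k=0$.

\medskip\noindent\emph{Step 4: differentiating.} Take any integer $m_0>2T$. If $\limsup_k\nu_k<\infty$, take it so large that $\nu_k\le m_0$ for all $k>m_0$. Let $\K$ be generated by $\F_1$ and the cumulants of order at most $m_0$ of all shocks of both structures. This field is finitely generated over $\F$, so some cumulant of $S_1$ is transcendental over it.

A derivation of $\R$ is an additive map $\delta:\R\to\R$ that obeys the product rule. If a real number is transcendental over a subfield, some derivation vanishes on the subfield and not on that number \citep[Ch.~VIII, \S5]{lang2002}. Choose $\delta$ to vanish on $\K$ and not on every cumulant of $S_1$, and let it act on series coefficient by coefficient. It annihilates each $\ell_j$, and $\delta M=M\,\delta\log M$. Hence
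\begin{equation}\label{eq:delta}
\delta M=f(x)M,\qquad \delta M'=M'\sum_{j=1}^Ng_j(\ell_j),
\end{equation}
where $f(x)=\sum_k\delta\kappa_k(S_1)x^k/k!\neq0$, and neither $f$ nor any $g_j$ has a term of degree at most $m_0$. In Case A the series $f$ is even, which is why the first identity holds for the even part. The $g_j$ are then even too. Applying $\delta$ to \eqref{eq:prop} gives
\begin{equation}\label{eq:star}
\Big[M'\sum_jg_j(\ell_j)\Big]_k=\tau_k\,[f(x)M]_k+(\delta\tau_k)M_k\qquad(k\ge0).
\end{equation}

\medskip\noindent\emph{Step 5: $g_j=0$ for $j\ge2$.} Suppose not. Let $k_1>m_0$ be the lowest degree that occurs in $g_2,\dots,g_N$, and write $g_j(t)=t^{k_1}h_j(t)$. For $k=k_1+r$ with $0\le r\le R$, equation \eqref{eq:star} gives
\[
(\delta\tau_k)M_k\equiv\sum_{j\ge2}\ell_j^{k_1}\,[h_j(\ell_j)M']_r\pmod{x^{2T+1}}.
\]
By (P), $[h_j(\ell_j)M']_r=0$ whenever $k_1+r$ is even. Pick $j$ with $h_j(0)\ne0$. The choice $r=0$ shows that $k_1$ is odd, which is impossible in Case A. In Case B it follows that $h_j(\ell_j)M'/h_j(0)$ has no odd term of degree at most $R$. Its logarithm then has none either. So the odd terms of $\log M'$ up to degree $R$ form a polynomial in $\ell_j$, contrary to the choice of $R$.

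\medskip\noindent\emph{Step 6: a shift identity.} Let $m>m_0$ be the lowest degree that occurs in $f$ or $g_1$. Let $\bar f$ and $\bar g$ be their coefficients of $x^m$, which are not both zero. Take an even $r\ge0$ and put $k=m+r$.

If $\nu_k<m$, reducing \eqref{eq:star} modulo $x^m$ gives $\delta\tau_k=0$. If $\nu_k>m$, then $M_k$ has no term in $x^my^r$. In both situations the coefficients of $x^my^r$ in \eqref{eq:star}, divided by $\E\xi_2^r/r!>0$, give
\begin{equation}\label{eq:lead}
\bar g\,\tau_r=\bar f\,\tau_{m+r}\qquad\text{if $r$ is even and }\nu_{m+r}\neq m .
\end{equation}

The proviso $\nu_{m+r}\ne m$ always holds. This is clear if $m$ is even. If $\limsup_k\nu_k<\infty$, it follows from the choice of $m_0$. In the remaining situation $m$ is odd and there is an odd $k>m$ with $\nu_k>m$. The coefficient of $x^my^{k-m}$ then vanishes in $M$, hence also in $\delta M=fM$, where it equals $\bar f\,\E\xi_2^{k-m}/(k-m)!$. Thus $\bar f=0$, and \eqref{eq:lead} with $r=k-m$ gives $\bar g=0$. So this situation cannot occur.

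Taking $r=0$ in \eqref{eq:lead} now gives $\bar g=\bar f\tau_m\neq0$, and therefore
\begin{equation}\label{eq:shift}
\tau_{m+r}=\tau_m\tau_r\qquad\text{for all even }r\ge0 .
\end{equation}

\medskip\noindent\emph{Step 7: conclusion.} Since $m_0$ can be arbitrarily large, \eqref{eq:shift} holds for two integers $m<m'$ of the same parity. With $p=m'-m$, we get $\tau_m\tau_{p+r}=\tau_{m'+r}=\tau_{m'}\tau_r$ for even $r$. So $\zeta_r=\log(\tau_{r+2}/\tau_r)$, indexed by even $r$, has period $p$. Also $\zeta_0=0$.

Let $\chi_r=\log(\E\xi_2^{r+2}/\E\xi_2^r)$. By the Cauchy--Schwarz inequality for $\xi_2$ and $\xi_2'$, both $\chi_r$ and $\chi_r+\zeta_r$ are non-decreasing. If $\zeta$ were not constant, it would fall by a fixed amount at some step of every period, and $\chi$ would rise by at least that amount there. Then $\log\E\xi_2^r$ would grow at least quadratically in $r$. But $\xi_2$ has an exponential moment, so $\log\E\xi_2^r=O(r\log r)$.

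Hence $\tau_r=1$ for all even $r$. The even moments of $\xi_2$ determine the distribution of $|\xi_2|$, again by the exponential moment. So $|\xi_2'|\eqd|\xi_2|$, and \eqref{eq:tau} gives $\tau_z=1$ for all $z>0$.
\end{proof}

\begin{corollary}\label{cor:iv}
Let the data satisfy Assumptions~\ref{a:model}--\ref{a:gen}. Consider all models that satisfy Assumptions~\ref{a:model}--\ref{a:ng}, with any number of confounders and any volatility, and reproduce the distribution of $(Z,X,Y)$. Their direct effects form exactly the set
\[
\{\gamma\}\cup\{\gamma-\pi\lambda_j:\ H_j\text{ is not Gaussian}\}.
\]
In particular, the distribution refutes exclusion whenever $\gamma\notin\{0,\pi\lambda_1,\dots,\pi\lambda_q\}$.
\end{corollary}

\begin{proof}
A rival with direct effect $\gamma'$ has a non-Gaussian direction of slope $-\gamma'/\pi$ in \eqref{eq:mix}. By Theorem~\ref{thm:main}, this slope is $-c$, or it is $\lambda_j-c$ for a non-Gaussian $H_j$. Conversely, the identity $Y=(\beta+\lambda_j)X+(\gamma-\pi\lambda_j)Z+(u-\lambda_jv)$ gives a model in which $H_j$ and $e_X$ exchange roles.
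\end{proof}

\begin{proposition}\label{prop:generic}
Fix the distributions of the other shocks.
\begin{enumerate}
\item[(i)] A shock with generalised error density proportional to $\exp(-|x/s|^{\nu})$ is generic for every scale $s>0$ and all but countably many shapes $\nu>0$.
\item[(ii)] Let $S$ have all moments and let $\epsilon>0$. Draw constants $u_i$ independently and uniformly from $[0,2^{-i}\epsilon]$, $i\ge1$. Let $\varepsilon_i$ be independent random signs, independent of $S$. For almost every draw, $S+\sum_iu_i\varepsilon_i$ is generic.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Put $t=1/\nu$. For an odd prime $p$, the moment of order $p-1$ is $s^{p-1}\Gamma(pt)/\Gamma(t)$. By Stirling's formula, as $t\to\infty$,
\[
\log\prod_p\Gamma(pt)^{e_p}=(t\log t-t)\sum_pe_pp+t\sum_pe_pp\log p+O(\log t).
\]
By unique factorisation, distinct integer vectors $(e_p)$ give distinct values of $\sum e_pp\log p$. So in any non-zero polynomial in finitely many $\Gamma(pt)$, one monomial dominates. The polynomial is thus a non-zero analytic function of $t$ and has countably many zeros. There are countably many polynomials over $\F$. Hence, outside a countable set of $t$, the $\Gamma(pt)$ are algebraically independent over $\F$. The numbers $s$ and $\Gamma(t)$ account for at most two degrees of transcendence.

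(ii) The cumulant of order $2r$ is $\kappa_{2r}(S)+\kappa_{2r}(\varepsilon_1)\sum_iu_i^{2r}$. Here $\kappa_{2r}(\varepsilon_1)\neq0$, being a tangent number up to sign. Given $u_{p+1},u_{p+2},\dots$, the map from $(u_1,\dots,u_p)$ to the first $p$ even cumulants has a Vandermonde-type Jacobian, which is non-zero almost everywhere. These cumulants therefore have a joint density. Almost surely, for every $p$, they avoid the zero sets of all non-zero polynomials over $\F$.
\end{proof}

\begin{remark}[What is identified]
Under Assumption~\ref{a:gen}, common volatility adds no masking point. What remains is the ambiguity present under independence: the data do not say which non-Gaussian shock is $e_X$.
\end{remark}

\begin{remark}[Scope of genericity]
Gaussian, Laplace, uniform and gamma shocks are not generic. All shocks but one may have such distributions. When all do, Theorem~\ref{thm:main} is silent. Identification can then fail (Example~\ref{ex:laplace}), or hold within the one-factor model (Proposition~\ref{prop:design}). The tests below do not use Assumption~\ref{a:gen}.
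\end{remark}

\section{Test statistics}\label{sec:test}

In this section and the next, the sample is i.i.d.\ of size $n$ and $\E\sigma^2=1$. Sample moments are computed from the demeaned first-stage and 2SLS residuals. Since $Z$ is independent of $(v,w)$, the error in $\hat\pi$ has no first-order effect on these moments. The error in $\hat\beta_{IV}$ acts as a shift in $c$. Its influence function $(Z-\E Z)w/(\pi\Var Z)$ is uncorrelated with every square-integrable function of $(v,w)$.

\subsection*{One skewed confounder}

Let $t_1=\E[v^2w]$, $t_2=\E[vw^2]$ and $p=w(t_1w-t_2v)$. Define
\[
\vartheta=\E[v^2p]\,G[vwp]-\E[vwp]\,G[v^2p],
\]
a closed-form function of moments of order at most four.

\begin{proposition}\label{prop:closed}
Let Assumption~\ref{a:model} hold with $q=1$, and let $Z$, $\sigma$ and the shocks have eighth moments. Then $\vartheta$ is a polynomial of degree at most four in $c$ that vanishes at $c=0$ and $c=\lambda$. Its derivative at zero is $\lambda^6\omega(\E\sigma^3)^2\kappa_3(H)\Lambda$, where
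\[
\Lambda=B\kappa_3(H)\{2hb-a(h+b)\}+A\kappa_3(e_X)\{2ab-h(a+b)\}.
\]
If $\kappa_3(H)\Lambda\ne0$, the delta-method $t$-test of $\vartheta=0$ has correct asymptotic size and is consistent against all but at most three values $\gamma\neq0$.
\end{proposition}

\begin{proof}
The quantity $\vartheta$ is homogeneous of degree seven in $w$, so we may take $\lambda=1$ and rescale afterwards. The factor $vw$ in its definition can be replaced by $vu$ without changing its value. Put $\tilde u=u-v$, $A_3=\kappa_3(H)$ and $B_3=\kappa_3(e_X)$. Since $t_1w-t_2v=t_1u-\E[vwu]\,v$,
\[
p=\E\sigma^3\,\{(1-c)u+c\tilde u\}\{(1-c)A_3\tilde u-cB_3u\}.
\]
Every quartic form $\phi(v,u)$ divisible by $v$ satisfies $\E\phi=\omega\{G[\phi]+A\phi(1,1)+B\phi(1,0)\}$. At $(v,u)=(1,1)$ and $(1,0)$, the form $p$ equals $-c(1-c)B_3\E\sigma^3$ and $c(1-c)A_3\E\sigma^3$, respectively. Hence
\[
\vartheta=\omega\,\E\sigma^3\,c(1-c)\,G\big[vp\,(BA_3u-AB_3\tilde u)\big].
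\]
At $c=0$ we have $p=\E\sigma^3A_3u\tilde u$. Moreover $G[vu^2\tilde u]=2hb-a(h+b)$ and $G[vu\tilde u^2]=h(a+b)-2ab$. This gives the derivative. If it is non-zero, the contribution of $\hat\beta_{IV}$ makes the asymptotic variance of $\hat\vartheta$ positive under the null, and the polynomial has at most three other roots.
\end{proof}

\subsection*{Any known number of confounders}

Fix an even $L$, and let $\mu$ collect the moments of $(v,w)$ of orders $2$ to $L$. Let $\mathcal N_L$ be the set of values of $\mu$ generated by \eqref{eq:mix} with $c=0$ and at most $q$ confounders, over all loadings and all distributions with finite $L$th moments. If moments of order $2L$ exist, then $\sqrt n(\hat\mu-\mu)\to N(0,\Sigma)$ in distribution. Here $\Sigma\ne0$, because $\hat\beta_{IV}$ contributes to the estimate of $\E[vw]$. Let $\hat\Sigma$ be the plug-in estimate. The test rejects when
\[
J_L=\sqrt n\ \operatorname{dist}(\hat\mu,\mathcal N_L)
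\]
exceeds the $1-\alpha$ quantile of $|N(0,\hat\Sigma)|$.

\begin{theorem}\label{thm:test}
Let Assumption~\ref{a:model} hold with $q$ known, and let $Z$, $\sigma$ and the shocks have moments of order $2L$.
\begin{enumerate}
\item[(i)] If $\gamma=0$, the rejection probability is at most $\alpha+o(1)$.
\item[(ii)] Let $L\ge5q+12$. There is a Lebesgue-null set of values of the $\lambda_j$ and of the shock cumulants of orders $2$ to $L$, not depending on $\sigma$, outside which the following holds. The rejection probability tends to one along every bounded sequence $\gamma_n$ such that
\[
\sqrt n\,\Big|\gamma_n\prod_{j=1}^q(\gamma_n-\pi\lambda_j)\Big|\to\infty .
\]
\end{enumerate}
\end{theorem}

For the proof put $K=q+2$. A \emph{model} will mean a vector $\sigma\xi$ with $\xi=\sum_{j<K}(1,b_j)S_j+(0,1)S_K$, independent components, centred shocks, $\E\sigma^2=1$ and finite $L$th moments. Degenerate shocks and equal slopes are allowed. Its \emph{direction form} is $P(\xi)=\xi_1\prod_{j<K}(\xi_2-b_j\xi_1)$. Define $M_k$ from $\xi$ as before.

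\begin{lemma}\label{lem:limit}
Suppose the moment vectors of a sequence of models converge to that of a model $\sigma\xi$ with $\E\xi_1^2>0$. Along a subsequence their direction forms, scaled to unit norm, converge to a product $P^*$ of real linear forms that is divisible by $\xi_1$. Moreover there are $\tau_k>0$, with $\tau_2=1$, such that
\begin{equation}\label{eq:limit}
P^*(\partial)\Big[\log\Big(1+\sum_{i=2}^L\tau_iM_i\Big)\Big]_k=0\qquad(k\le L).
\end{equation}
\end{lemma}

\begin{proof}
Take a model $\sigma'\xi'$ in the sequence, with first coordinate $v'$. By Jensen's inequality, $1\le\E\sigma'^k\le\E\sigma'^L\le\E v'^L/(\E v'^2)^{L/2}$ for $2\le k\le L$. So along a subsequence $\E\sigma^k/\E\sigma'^k$ converges to some $\tau_k>0$, and $M_k'\to\tau_kM_k$. The normalised linear factors of $P'$ converge along a further subsequence. Each $P'(\partial)$ annihilates the ridge sum $\log M'$ up to degree $L$, and this passes to the limit.
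\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Part (i) follows from $J_L\le\sqrt n|\hat\mu-\mu|$. For (ii), we show that for almost all slopes and cumulants, and every $\sigma$, there is a constant $C$ such that
\begin{equation}\label{eq:lip}
|P'-P|\le C|\mu'-\mu|\quad\text{for every model with $\mu'$ close enough to $\mu$.}
\end{equation}
This property is unchanged by a shear, which adds a constant to all slopes. By Fubini's theorem it therefore holds for almost all parameters of $(v,u)$, whose slopes are $0,\lambda_1,\dots,\lambda_q$. The shear $w\mapsto w+cv$ takes $(v,w)$ to $(v,u)$, and takes every null model to one with $P'(1,c)=0$. For bounded $c$, the distance from the moments of $(v,w)$ to $\mathcal N_L$ is thus at least a positive constant times $|P(1,c)|=|c\prod_j(c-\lambda_j)|$. The sampling error is $O_p(n^{-1/2})$ and the critical value is $O_p(1)$, so (ii) follows. It remains to prove \eqref{eq:lip}.

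\medskip\noindent\emph{Step 1: a rank condition.} Assume that the slopes and cumulants are algebraically independent over $\mathbb Q$, which excludes a null set. We claim that no non-zero homogeneous operator of order $K+1$ annihilates $M_k$, for $2K+3\le k\le L$.

Shear so that $b_1=0$, and put $h_i=\E[\xi_1^i\xi_2^{k-i}]$. The claim says that the matrix $(h_{i+l})$, with $0\le i\le k-K-1$ and $0\le l\le K+1$, has full column rank. Choose $r\in\{K+1,K+2\}$ with $k-r$ even, and keep the rows $i=r-K-1,\dots,r$. The moment $\E S_1^r$ enters $h_i$ linearly and only for $i\ge r$. Its coefficient in $h_r$ is $\E\xi_2^{k-r}>0$. As a polynomial in $\E S_1^r$, the minor therefore has leading coefficient $\pm(\E\xi_2^{k-r})^{K+2}$. So it is a non-zero polynomial over $\mathbb Q$ in the parameters, and it does not vanish at ours.

\medskip\noindent\emph{Step 2: $\mu'\to\mu$ implies $P'\to P$.} Take $P^*$ and $\tau_k$ from Lemma~\ref{lem:limit}, and scale $P^*$ so that one coefficient equals one. Suppose $P^*(1,b_j)\neq0$ for some $j$, and put $\ell=x+b_jy$. Let $\K_0$ be generated by the slopes, the cumulants of the shocks other than $S_j$, and the cumulants of $S_j$ up to order $2K+2$. Obtain $\K$ by adjoining the $K-1$ free coefficients of $P^*$ and the $2K$ numbers $\tau_3,\dots,\tau_{2K+2}$.

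We show by induction that $\tau_k$ and $\kappa_k(S_j)$ lie in $\K$ for $2K+3\le k\le5K+2$. These orders are available because $5K+2=5q+12\le L$. Equation \eqref{eq:limit} reads
\[
P^*(\partial)\big[\tau_kM_k+F_k\big]=0,\qquad M_k=\kappa_k(S_j)\ell^k/k!+M_k^0,
\]
where $F_k$ and $M^0_k$ have coefficients in $\K$ by the induction hypothesis. The operator $(b_j\partial_x-\partial_y)P^*(\partial)$ annihilates $\ell^k$ and, by Step 1, does not annihilate $M_k$. So $\tau_k\in\K$. Since $\tau_k\neq0$ and $P^*(\partial)\ell^k\ne0$, we also get $\kappa_k(S_j)\in\K$.

Thus $\K$ contains $3K$ numbers that are algebraically independent over $\K_0$, although it is generated over $\K_0$ by $3K-1$ numbers. This is impossible. So $P^*$ vanishes in all $K$ true directions and is a multiple of $P$. Every subsequence has such a limit, and the coefficient of $\xi_1\xi_2^{K-1}$ is one in both $P'$ and $P$. Hence $P'\to P$.

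\medskip\noindent\emph{Step 3: the Lipschitz bound.} Let $\eta$ collect the slopes, the cumulants and $\E\sigma^3,\dots,\E\sigma^L$. The map $\Psi(\eta)=(\mu,P)$ is polynomial, and the values of $\eta$ that come from models contain an open set. By Step 2, $P$ is constant on the local fibre of $\mu$ through almost every point of that set. So the Jacobians of $\mu$ and $\Psi$ have the same generic rank $\rho$.

The real Zariski closure $V$ of the image of $\Psi$ is irreducible of dimension $\rho$. Outside a proper algebraic subset it is a $\rho$-dimensional manifold \citep[\S\S2.8, 3.3]{bochnak1998}. For almost every $\eta$, the point $\Psi(\eta)$ avoids that subset and both Jacobians have rank $\rho$. The projection $(\mu,P)\mapsto\mu$ is then injective on the tangent space of $V$, so it is bi-Lipschitz on a neighbourhood of $\Psi(\eta)$ in $V$. By Step 2, every model with $\mu'$ close to $\mu$ lies in that neighbourhood. This proves \eqref{eq:lip}.

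Finally, changing the moments of $\sigma$ multiplies each block of $\mu$ by a non-zero constant. This is a linear automorphism of $V$ that preserves both ranks, so the null set does not depend on $\sigma$.
\end{proof}

\section{Exact results for the Monte Carlo design}\label{sec:design}

The simulations of \citet{delbianco2026} use $q=1$, $\lambda=1$, $\pi=0.7$ and identically distributed unit-variance shocks. Then $h=a=b$, and the bracket in \eqref{eq:bias} is zero. That design happens to hide the bias from common volatility.

A small change reveals it. Take Laplace shocks with $\Var e_Y=3$, $\omega=2$ and $\gamma=0$. Then $(s_0,s_1,s_2,s_3)=(24,12,16,18)$ and $\theta=-1/6$. Under independence, this is the value produced by a direct effect of about $0.15$.

Identically distributed shocks are not generic, so the original design needs its own argument.

\begin{proposition}\label{prop:design}
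Let Assumption~\ref{a:model} hold with $q=1$, $\lambda=1$ and identically distributed symmetric unit-variance shocks. Let $Z$, $\sigma$ and the shocks have twelfth moments.
\begin{enumerate}
\item[(i)] If $\kappa_4(H)>0$, then for every $\gamma$ the moments of $(v,w)$ up to order four belong to $\mathcal N_4$.
\item[(ii)] If $\kappa_6(H)\ne0$, the test based on $J_6$ is consistent against every $\gamma\notin\{0,\pi\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
A linear map sends the loading vectors of $e_X,H,e_Y$ to the unit vectors at $0^\circ,60^\circ,120^\circ$. With $z=x+iy$, the corresponding linear forms satisfy
\[
\sum\ell_j^2=\tfrac32|z|^2,\qquad\sum\ell_j^4=\tfrac98|z|^4,\qquad\sum\ell_j^6=\tfrac{15}{16}|z|^6+\tfrac3{32}\operatorname{Re}z^6 .
\]
(i) The third moments vanish, and the fourth moments are $\omega(1+\kappa_4(H)/6)$ times the Gaussian ones. They are matched by Gaussian shocks and a volatility with that fourth moment. With $c=0$, Gaussian shocks can produce any positive definite covariance.

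(ii) Suppose $\mu$ is in the closure of $\mathcal N_6$, and apply Lemma~\ref{lem:limit}. In the new coordinates, the form of degree six in \eqref{eq:limit} is $C_1z^3\bar z^3+C_2\operatorname{Re}z^6$, with $C_1,C_2$ real and $C_2\ne0$. Write
\[
P^*(\partial)=p_0\partial_z^3+\bar p_0\partial_{\bar z}^3+p_1\partial_z^2\partial_{\bar z}+\bar p_1\partial_z\partial_{\bar z}^2 .
\]
Then \eqref{eq:limit} gives $C_1p_1=0$ and $C_1\bar p_0+10C_2p_0=0$. If $p_0=0$, then $P^*$ has a definite quadratic factor, which is excluded. So $p_0\neq0$. It follows that $C_1\ne0$, $p_1=0$, and $p_0$ is real or purely imaginary.

The zero lines of $P^*$ are therefore the true directions or their rotations by $30^\circ$. They include the direction of $e_Y$, so they are the true ones. As a limit of null forms, $P^*$ also vanishes in the horizontal direction of \eqref{eq:mix}. This forces $c\in\{0,1\}$. For every other $c$, the distance from $\mu$ to $\mathcal N_6$ is positive.
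\end{proof}

Unit-variance Laplace shocks have $\kappa_4=3$ and $\kappa_6=30$. Once common volatility is allowed, four moments of the residuals cannot refute exclusion in that design, and six can.

\section{Concluding remarks}

A shared volatility distorts the fourth-cumulant test, and for special distributions it removes identification altogether. With one generic shock and light tails for the others, it costs nothing in identification: the identified set for the direct effect is the one obtained under independence, whatever the finite number of confounders. Theorem~\ref{thm:main} does not involve the instrument, so it applies equally to other linear models with more shocks than variables.

The results are population and large-sample statements, and no simulations are reported. The general test is conservative, and the order $5q+12$ is only a sufficient bound. The exceptional distributions are restricted but not classified. Volatility that affects the shocks unequally remains open.

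\end{document}
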